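\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title[Darcy Control in Nearly Linear Time]{A Scale-Weighted Interior Point Method of Nearly Linear Complexity for Darcy Optimal Control with Rough Permeability and Tracking on Points, Curves, and Surfaces}
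\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of solving a discontinuous Galerkin discretization of a convex Darcy control problem on a quasi-uniform mesh of size $h$ with $N$ cells, in dimension $d=2$ or $3$. We assume that the controlled and observed regions meet only along a set $\Gamma$ satisfying an $s$-dimensional covering condition, $1\le s\le d$. The permeability may change from cell to cell, with bounded contrast in each component of the complement of $\Gamma$. We give a randomized algorithm whose expected cost is $h^{-d}+h^{-3s/2}+h^{2-5s/2}$ up to logarithmic factors. This is nearly linear in $N$ for points, curves and, in three dimensions, surfaces. The accuracy, the tracking weights and the permeability jumps across $\Gamma$ enter only through logarithms, and no regularization is needed. Pointwise control bounds are met exactly. Pointwise state bounds on the observed region can be imposed at the same time and are met up to the tolerance. Tracking on a subdomain that is also controlled is covered at an additional cost that depends on the regularization. Operations are counted in exact real arithmetic, and fast matrix multiplication is used.
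\end{abstract}

\maketitle

\section{Introduction}

Pressure data in an aquifer or a reservoir come from wells, fractures and faults. These sets have lower dimension than the flow domain. The medium around them is heterogeneous at the scale of the mesh, and both the injection rates and the pressures are subject to bounds. Once such a problem has been discretized, one would like to know whether finding the best control is much more expensive than one flow simulation.

In this paper we show that, up to logarithmic factors, it is not. The model is
\begin{equation}\label{ocp}
\min\ \frac12\int_{\bar\Omega}|p-p_d|^2\,d\nu+\frac\beta2\int_\Omega\gamma^2\,dx
\end{equation}
subject to
\begin{equation}\label{pde}
-\nabla\cdot(\kappa\nabla p)=f+\gamma\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad \gamma^-\le\gamma\le\gamma^+,
\end{equation}
where $\nu$ is a Radon measure. Jeong and Lee \cite{JL} discretize it in the plane by a weighted symmetric interior penalty (SIPG) method. They prove error estimates for smooth permeability and solve the discrete system by a primal-dual active set method. They report small iteration counts, but do not bound the cost of the solution.

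The main contributions are as follows. They concern quasi-uniform meshes with $N$ cells in dimension two or three, and a permeability of bounded contrast between the pieces of a set $\Gamma$ of curves or surfaces (Assumption~\ref{ass}). First, if $\nu$ is carried by $\Gamma$, a randomized algorithm solves the discrete problem to high accuracy in $N$ times a polylogarithmic number of real operations. No regularity of $\kappa$ is used, and $\beta=0$ is allowed. Second, the same bound holds with simultaneous control and state constraints, the latter up to the tolerance. It also holds in the reverse situation, where the control acts on $\Gamma$ and the pressure is tracked and constrained everywhere. Third, Theorem~\ref{thm} gives a complexity exponent for every dimension $s\in[1,d]$ of $\Gamma$. If $\nu$ also charges a controlled subdomain, our bound acquires a factor depending on $\beta$ (Corollary~\ref{cor1}).

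The primal-dual active set method is a semismooth Newton method \cite{HIK}. Its mesh independence \cite{HU} is a local statement for fixed $\beta>0$. Iteration counts can grow as $\beta$ decreases \cite{Wa} and, for obstacle-type constraints, as the mesh is refined \cite{PH}. Preconditioners robust in $\beta$ are known for limited observation without inequality constraints \cite{MNN}; for the constrained problem, the recent bounds of \cite{HH} depend on $\beta$. Globally convergent Schwarz methods are analyzed in \cite{Pa}, with rates depending on the ratio of the coarse and fine mesh sizes. Obstacle problems for graph Laplacians can be solved in nearly linear time \cite{CPW}, but the reduced control problem does not have that form. The best bounds known to us that depend only logarithmically on the data come from interior point methods for sparse linear programs \cite{DLY,DGLSY}. For piecewise linear costs, \cite{DGLSY} gives $N^{3/2}$ in two dimensions and $N^{11/6}$ in three, up to logarithms. Theorem~\ref{thm} reproduces these exponents for $s=d$ and lowers both to $1$ for $s=d-1$.

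The proof has two parts. We first replace the mesh away from $\Gamma$ by Whitney cubes that carry polylogarithmically many unknowns each. The local approximation of harmonic functions is due to Bebendorf and Hackbusch \cite{BH} (see also \cite{BL}), and its randomized computation follows \cite{HMT,BS}. The resulting space resembles that of boundary concentrated finite elements \cite{KM}. We then solve the reduced problem by an interior point method. It uses the entropic barrier \cite{BE,Ch}, evaluated by sampling as in \cite{AH}; blocks given by oracles also appear in \cite{DJLPY}. The soft-maximum potential, weighted barriers and lazy updates come from \cite{CLS,DLY}, and the maintenance of Schur complements from \cite{DGG,DGLSY}.

What the present paper adds is the way these tools are coupled to the geometry of the control problem. One Galerkin space is accurate for the observed output although it approximates neither the state nor the adjoint state globally (Lemma~\ref{lem:galerkin}). Moreover, a cube of side $r$ receives the barrier weight $(r/h)^s$. This costs only a logarithmic factor in the number of iterations, and it makes large cubes move so slowly that their cells are rarely visited. For surfaces in three dimensions, the work on the cubes and the work on the linear systems are then both of order $N$.

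Section~\ref{sec:prelim} describes the discrete problem and the results that we quote. Section~\ref{sec:analysis} constructs and analyzes the algorithm. Section~\ref{sec:appl} applies it to \eqref{ocp}--\eqref{pde} and to state constraints, and Section~\ref{sec:concl} concludes.

\section{Discrete Problem and Preliminary Results}\label{sec:prelim}

\subsection{Discontinuous Galerkin Finite Element Methods}

Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be a Lipschitz polytope. Let $\cT_h$ be a conforming, shape-regular, quasi-uniform mesh of $N\simeq h^{-d}$ closed cells, where $h$ is the largest diameter. The cells are simplices, convex quadrilaterals or parallelepipeds, and $x_T$ is the barycenter of $T$. Let $V_h$ be the discontinuous $\mathbb P_1$ or $\mathbb Q_1$ space, $W_h$ the piecewise constants, and $\Pi_0$ the $L^2$ projection onto $W_h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$.

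The permeability has a value $\kappa_T>0$ on each cell. On a face $e$, let $\kappa_e$ be the harmonic mean of the adjacent values, or the single value if $e\subset\partial\Omega$. The form of \cite{JL} is
\[
a_h(v,w)=\sum_T\int_T\kappa_T\nabla v\cdot\nabla w
-\sum_e\int_e\kappa_e\bigl(\avg{\partial_nv}\jump{w}+\avg{\partial_nw}\jump{v}\bigr)
+\sum_e\frac{\sigma\kappa_e}{h_e}\int_e\jump{v}\jump{w}.
\]
We fix a sufficiently large $\sigma$. Since $\kappa_e\le2\kappa_T$ for $e\subset\partial T$, the usual trace and inverse estimates \cite{DE} give
\begin{equation}\label{equiv}
\begin{aligned}
a_h(v,v)&\simeq\sum_T\kappa_T\|\nabla v\|_{L^2(T)}^2+\sum_e\kappa_eh^{-1}\|\jump{v}\|_{L^2(e)}^2\\
&\simeq\sum_T\kappa_Th^{-2}\|v-\Pi_0v\|_{L^2(T)}^2+\sum_e\kappa_eh^{d-2}\jump{\Pi_0v}_e^2,
\end{aligned}
\end{equation}
with constants independent of $\kappa$. Let $|v|_h^2$ be the right-hand side of the first line for $\kappa\equiv1$. Nodal averaging \cite{KP,DE} gives a linear map $v\mapsto v^\circ\in H^1_0(\Omega)$ with
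\begin{equation}\label{averaging}
\|v-v^\circ\|+h\|\nabla v^\circ\|\le Ch|v|_h .
\end{equation}
Define $A:V_h\to V_h$ by $(Av,w)=a_h(v,w)$. Then $\|A\|\le C\kappa_{\max}h^{-2}$ and $\|A^{-1}\|\le C/\kappa_{\min}$.

For a set $\cU$ of cells, $V_h(\cU)$ denotes the functions in $V_h$ that vanish on all other cells. We call $v$ \emph{harmonic on $\cU$} if $Av=0$ on the cells of $\cU$.

\subsection{Discrete Problem}

Let $f_h\in V_h$ be the $L^2$ projection of $f$, and put
\[
U_h=\{\gamma\in W_h:\gamma_T^-\le\gamma_T\le\gamma_T^+\ \ \forall T\},\qquad p(\gamma)=A^{-1}(f_h+\gamma),
\]
where $\gamma_T^-\le\gamma_T^+$. We consider
\begin{equation}\label{problem}
\min_{\gamma\in U_h}J(\gamma),\qquad J(\gamma):=\sum_Tj_T\bigl(p(\gamma)|_T\bigr)+\sum_Tg_T(\gamma_T).
\end{equation}
Each $j_T$ is a real-valued convex function that can be evaluated in $O(1)$ operations. Each $g_T$ is convex and piecewise quadratic, with $O(1)$ pieces. This includes \eqref{ocp}, as well as linear and $L^1$ control costs. We call $T$ \emph{observed} if $j_T\not\equiv0$ and \emph{controlled} if $\gamma_T^-<\gamma_T^+$.

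\begin{assumption}\label{ass}
There are a closed set $\Gamma\subset\bar\Omega$ and numbers $s\in[1,d]$ and $\Lambda\ge1$ with the following properties.
\begin{enumerate}[\rm({A}1)]
\item For $0<r\le R$, the part of $\Gamma$ in any ball of radius $R$ can be covered by $\Lambda(R/r)^s$ balls of radius $r$.
\item If two cells $T,T'$ lie in the same component of $\R^d\setminus\Gamma$, then $\kappa_T\le\Lambda\kappa_{T'}$.
\item Each component of $\R^d\setminus\Gamma$ contains no observed cell or contains no controlled cell.
\end{enumerate}
\end{assumption}

Nothing is required of the cells that meet $\Gamma$, and $\Gamma$ need not be aligned with the mesh. A finite union of points and compact Lipschitz graphs of dimension at most $d-1$ satisfies (A1) with $s=d-1$. In particular, $\partial\Omega$ and material interfaces may be included in $\Gamma$. The choice $\Gamma=\bar\Omega$, $s=d$ is always admissible.

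Given a tolerance $\varepsilon\in(0,1)$, let $M\ge2$ be an upper bound for
\[
h^{-1},\quad\varepsilon^{-1},\quad\kappa_T,\quad\kappa_T^{-1},\quad\|f_h\|,\quad|\gamma_T^\pm|
\]
and for the moduli of the coefficients of the $g_T$, such that $|j_T(v)|\le M(1+\|v\|_{L^2(T)})^2$. Constants $C$ depend only on $\Omega$, the mesh regularity, $\sigma$, $\Lambda$ and the $O(1)$ bounds above. Exponents $c$ are absolute. We write $\tO(X)$ for a quantity bounded by $CX\log^cM$. We may enlarge $M$ by a constant factor or replace it by a fixed power. By convexity, $j_T$ has Lipschitz constant at most $CM(1+R)$ on the ball of radius $R$.

The input consists of the mesh, the assembled data and the list of cells meeting $\Gamma$. Real arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers have unit cost.

\subsection{Algorithmic Tools}

We use four published results.

\smallskip\noindent\textbf{(T1)} \cite{ST} A positive definite, symmetric, diagonally dominant system with $m$ nonzero entries can be solved to relative accuracy $\zeta$ in its energy norm in expected time $O(m\log^cm\log(1/\zeta))$.

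\smallskip\noindent\textbf{(T2)} \cite{BE,Ch} Let $K$ be a convex body of dimension at most $k$. Let $m(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of the probability density proportional to $e^{\theta\cdot x}$ on $K$. They are the gradient and Hessian of $\log\int_Ke^{\theta\cdot x}dx$. This function is self-concordant, and its conjugate is a $k$-self-concordant barrier for $K$. Put $\|\Delta\|_\theta=|\Sigma(\theta)^{1/2}\Delta|$ and $\|x\|_\theta^*=|\Sigma(\theta)^{-1/2}x|$. The standard consequences \cite{Ne} are
\begin{equation}\label{barrier}
\|\theta\|_\theta\le\sqrt k,\qquad\max_{x\in K}\theta\cdot(x-m(\theta))\le k,\qquad\|x-m(\theta)\|_\theta^*<1\ \Rightarrow\ x\in K,
\end{equation}
and, for $\rho=\|\Delta\|_\theta\le1/2$,
\begin{equation}\label{selfconc}
\begin{gathered}
(1-\rho)^2\Sigma(\theta)\preceq\Sigma(\theta+\Delta)\preceq(1-\rho)^{-2}\Sigma(\theta),\\
\|m(\theta+\Delta)-m(\theta)-\Sigma(\theta)\Delta\|_\theta^*\le2\rho^2 .
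\end{gathered}
\end{equation}

\smallskip\noindent\textbf{(T3)} \cite{KV,LV} Suppose that $K$ is given by a membership oracle and lies between given concentric balls of radii $1$ and $R$. Then the density in (T2) can be sampled, up to total variation $\zeta$, with a number of operations and oracle calls polynomial in $k$ and $\log(R(2+|\theta|)/\zeta)$.

\smallskip\noindent\textbf{(T4)} \cite{CW,BuH} Matrices of order $n$ can be multiplied and inverted in $O(n^{5/2})$ operations.

\begin{lem}\label{lem:darcy}
For any set $\cU$ of cells, a linear system for $a_h$ on $V_h(\cU)$ can be solved to relative accuracy $M^{-c}$ in $\tO(|\cU|)$ expected operations, for any fixed $c$.
\end{lem}

\begin{proof}
Use the basis consisting of the cell indicators and of orthonormal mean-free functions on each cell. In this basis the last form in \eqref{equiv} has a diagonally dominant matrix with $O(|\cU|)$ nonzero entries. Richardson's iteration preconditioned by this matrix contracts at a fixed rate, also when the preconditioner is applied by (T1) with a small fixed relative error.
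\end{proof}

\section{Convergence and Complexity Analysis}\label{sec:analysis}

We begin with two normalizations. By Lemma~\ref{lem:darcy} we compute an accurate approximation $p^0$ of $p(\gamma^-)$, and we replace $\gamma$ by $\gamma-\gamma^-$ and $p$ by $p-p^0$. We also add $M^{-c}\gamma_T^2$ to $g_T$. For a sufficiently large $c$ and a sufficiently accurate $p^0$, these changes alter $J$ by at most $\varepsilon/4$ on $U_h$. After halving $\varepsilon$ and replacing $M$ by a power, we may therefore assume that
\begin{equation}\label{normal}
f_h=0,\qquad\gamma^-=0,\qquad g_T\text{ is }M^{-1}\text{-strongly convex}.
\end{equation}
In particular, admissible controls vanish on uncontrolled cells. By adding a point we may also assume $\Gamma\ne\emptyset$.

\subsection{Whitney Blocks}

Let $\Gamma_h$ be the set of barycenters of the cells that meet $\Gamma$. For $S\subset\R^d$, let $\cT(S)=\{T:x_T\in S\}$ and $V_h(S)=V_h(\cT(S))$. We denote by $v|_S$ the restriction of $v$ to these cells and by $\|v\|_S$ its $L^2$ norm. For a cube $Q$ of side $r_Q$, let $tQ$ be the concentric closed cube of side $tr_Q$.

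A half-open dyadic cube $Q\subset[0,1)^d$ is \emph{free} if $r_Q\ge8h$ and $5Q\cap\Gamma_h=\emptyset$. The \emph{Whitney cubes} are the maximal free cubes that contain a barycenter. We partition $\cT_h$ into \emph{blocks} of two kinds.
\begin{itemize}
\item A Whitney cube $Q$ gives the block $B=\cT(Q)$, with size $r_B=r_Q$. Its anchor $a_B$ is the center of $Q$.
\item Each remaining cell $T$ is a block, with size $r_B=h$ and anchor $a_B=x_T$.
\end{itemize}
Let $n_B$ be the number of cells in $B$. Two blocks are \emph{neighbors} if they are equal or contain cells with a common face. The blocks are found from a quadtree or octree in $\tO(N)$ operations.

\begin{lem}\label{lem:whitney}
The blocks have the following properties.
\begin{enumerate}[\rm(i)]
\item For each Whitney cube, the cells of $\cT(3Q)$ lie in one component of $\R^d\setminus\Gamma$. Moreover, $\sum_Q|\cT(3Q)|\le CN$.
\item We have $n_B\le C(r_B/h)^d$, $\operatorname{dist}(a_B,\Gamma)\le Cr_B$, and $r_B\le C|a_B-a_{B'}|$ for $B'\ne B$.
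\item Each block has at most $C$ neighbors. Neighbors satisfy $r_{B'}\simeq r_B$ and $|a_B-a_{B'}|\le Cr_B$.
\item A ball of radius $R\ge r$ contains at most $C(R/r)^s$ anchors of blocks of size $r$.
\end{enumerate}
\end{lem}

\begin{proof}
A point of $\Gamma$ in $4Q$ would give a point of $\Gamma_h$ in $5Q$. Hence $4Q$ lies in one component, and it contains the cells of $\cT(3Q)$. Quasi-uniformity gives $|\cT(3Q)|\le C(r_Q/h)^d$, and $\sum_Qr_Q^d\le1$. This proves (i) and the bound on $n_B$.

The parent of a Whitney cube is not free. For a remaining cell $T$, no dyadic cube containing $x_T$ is free. Therefore
\[
r_B\simeq h+\operatorname{dist}(x_T,\Gamma_h)\qquad\forall\,T\in B .
\]
Anchors are separated as claimed because the Whitney cubes are disjoint and the mesh is shape-regular. This gives (ii) and (iii). For (iv), the anchors in question are separated by $r/C$ and lie within $Cr$ of $\Gamma$, so (A1) applies.
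\end{proof}

\subsection{Operators}

We next construct small spaces that contain the harmonic functions on each Whitney cube up to a negligible error.

\begin{lem}\label{lem:local}
Let $\varepsilon_1=M^{-b}$ with $b$ fixed. In $\tO(N)$ expected operations one can compute orthonormal bases of spaces $X_Q\subset V_h(Q)$ of dimension at most $C\log^{d+1}M$ with the following property. With probability at least $1-M^{-2}$, for every Whitney cube $Q$ and every $v\in V_h$ that is harmonic on $\cT(2Q)$,
\begin{equation}\label{localapprox}
\operatorname{dist}(v|_Q,X_Q)\le\varepsilon_1\|v\| .
\end{equation}
\end{lem}

\begin{proof}
Let $\ell=\lceil c\log M\rceil$ with $c$ large, $S_i=(2-i/\ell)Q$, and $\varsigma=r_Q/(2\ell)$. If $\varsigma\le C'h$, with $C'$ chosen below, then $\dim V_h(Q)\le C\ell^d$ and we take $X_Q=V_h(Q)$. Assume that $\varsigma>C'h$.

Let $v$ be harmonic on $\cT(2Q)$ and $0\le i<\ell$. Choose a cutoff $\zeta$ with Lipschitz constant $C/\varsigma$, equal to $1$ on $S_{i+1}$ and to $0$ outside $S_{i+1/2}$. Put $\zeta_T=\zeta(x_T)$, $v_T=v1_T$ and $w=\sum_T\zeta_Tv_T$. Since $a_h(v,\sum_T\zeta_T^2v_T)=0$, symmetry gives
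\[
a_h(w,w)=-\frac12\sum_{T,T'}(\zeta_T-\zeta_{T'})^2a_h(v_T,v_{T'}).
\]
Only adjacent cells of $\cT(S_i)$ contribute. For them, \eqref{equiv} gives
\[
|a_h(v_T,v_{T'})|\le Ch^{-2}(\kappa_T\kappa_{T'})^{1/2}\|v_T\|\|v_{T'}\|.
\]
By (A2), Lemma~\ref{lem:whitney}(i) and \eqref{equiv}, it follows that $|w|_h\le C\varsigma^{-1}\|v\|_{S_i}$.

Divide $3Q$ into equal cubes of side $H\simeq\varsigma/C'$, and extend $w^\circ$ by zero. Suppose that $w^\circ$ has mean zero on each of these cubes. This imposes at most $C\ell^d$ linear conditions on $v$. By \eqref{averaging} and Poincar\'e's inequality,
\[
\|v\|_{S_{i+1}}\le\|w\|_{L^2(3Q)}\le C(h+H)|w|_h\le\tfrac12\|v\|_{S_i}
\]
if $C'$ is large. Imposing these conditions for all $i$, we find that $\|v\|_Q\le2^{-\ell}\|v\|_{2Q}$ under at most $m=\lceil C\ell^{d+1}\rceil$ linear conditions.

Define $\cE:V_h(3Q)\to V_h(Q)$ by $\cE g=(g-g_0)|_Q$, where $g_0$ is the $a_h$-orthogonal projection of $g$ onto $V_h(2Q)$. The function $g-g_0$ is harmonic on $\cT(2Q)$ and has norm at most $M^c\|g\|$. Thus the singular values satisfy $\sigma_{m+1}(\cE)\le2^{-\ell}M^c$, with $c$ independent of $\ell$. Also, $\cE(v|_{3Q})=v|_Q$ for every $v$ that is harmonic on $\cT(2Q)$.

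If $n:=\dim V_h(3Q)\le m$, take $X_Q=V_h(Q)$. Otherwise let $G$ be an $n\times2m$ standard Gaussian matrix in an orthonormal basis. By Lemma~\ref{lem:darcy}, compute $Y=\cE G+E$ with $\|E\|\le2^{-\ell}\|G\|$, and let $X_Q$ be the range of $Y$. Let $V$ hold the first $m$ right singular vectors of $\cE$, and put $P=(V^\top G)^\dagger V^\top$. Then $\cE VV^\top GP=\cE VV^\top$, so
\[
\|\cE-YP\|\le\sigma_{m+1}(\cE)\bigl(1+\|G\|\|P\|\bigr)+\|E\|\|P\| .
\]
We have $\mathbb E\|G\|_F^2=2mn$ and $\mathbb E\|P\|_F^2=m/(m-1)$; see \cite[Section~10]{HMT}. By Markov's inequality, $\|G\|,\|P\|\le M^c$ for all cubes simultaneously, with probability at least $1-M^{-2}$. The choice of $\ell$ then gives \eqref{localapprox}. The cost follows from Lemma~\ref{lem:whitney}(i).
\end{proof}

Put $Z_B=X_Q$ if $B=\cT(Q)$, and $Z_B=V_h(\{T\})$ for a single cell. Let $\Pi$ be the $L^2$ projection onto $Z=\bigoplus_BZ_B$. The operator $\tilde A=\Pi A|_Z$ couples only neighboring blocks, can be assembled in $\tO(N)$ operations, and satisfies $\|\tilde A^{-1}\|\le\|A^{-1}\|$. The Galerkin state is
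\[
\tilde p(\gamma)=\tilde A^{-1}\Pi\gamma .
\]
It may be far from $p(\gamma)$ in the controlled region. The next lemma shows that this error is not observed.

\begin{lem}\label{lem:galerkin}
Suppose that \eqref{localapprox} holds. Then, with $c$ independent of $\varepsilon_1$,
\[
\|p(\gamma)-\tilde p(\gamma)\|_{L^2(T)}\le M^c\varepsilon_1^{1/2}
\]
for every $\gamma\in U_h$ and every observed cell $T$.
\end{lem}

\begin{proof}
Let $\cU$ consist of the cells that lie in components of $\R^d\setminus\Gamma$ without observed cells. Write $p=p(\gamma)$ and $e=p-\tilde p(\gamma)$. Let $w$ be $e$ minus its $a_h$-orthogonal projection onto $V_h(\cU)$. Then $w$ is harmonic on $\cU$, and $w=e$ on all other cells, in particular on the observed ones. Since $e$ is $a_h$-orthogonal to $Z$,
\begin{equation}\label{orth}
a_h(w,w)=a_h(e,w)=a_h(e,w-\Pi w).
\end{equation}

We estimate $w-\Pi w$ block by block. It vanishes on single-cell blocks. For a Whitney cube, Lemma~\ref{lem:whitney}(i) and (A3) leave two cases.
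\begin{itemize}
\item If $\cT(3Q)\subset\cU$, then $\|w-\Pi w\|_Q\le\varepsilon_1\|w\|$ by \eqref{localapprox}.
\item Otherwise $\cT(3Q)$ is disjoint from $\cU$ and contains no controlled cell. By \eqref{normal}, $p$ is harmonic there. On $\cT(Q)$ we have $w-\Pi w=e-\Pi e=p-\Pi p$, so $\|w-\Pi w\|_Q\le\varepsilon_1\|p\|$.
\end{itemize}
The norms of $p$, $e$ and $w$ are at most $M^c$. Hence \eqref{orth} gives $\|w\|^2\le M^c\varepsilon_1$.
\end{proof}

\subsection{The Reduced Problem}

The constraints on the control are not approximated. They are absorbed into a convex function of few variables on each block. Let $U_B$ be the set of restrictions of admissible controls to $B$. For $p,u\in Z_B$ and $\delta>0$, define
\begin{align*}
G_B(u)&=\min_{\gamma\in U_B}\Bigl\{\sum_{T\in B}g_T(\gamma_T)+\frac1{2\delta}\|\Pi\gamma-u\|^2\Bigr\},\\
F_B(p,u)&=\sum_{T\in B}j_T(p|_T)+G_B(u).
\end{align*}
We identify $v_B=(p_B,u_B)$ with its coordinates in orthonormal bases and consider
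\begin{equation}\label{reduced}
\min\ \sum_BF_B(v_B)\qquad\text{subject to}\qquad\tilde Ap=u,\qquad|v_B|\le R\quad\forall B .
\end{equation}

\begin{lem}\label{lem:reduced}
One can choose $\varepsilon_1^{-1}$, $R\ge2$ and $\delta^{-1}$ as fixed powers of $M$ so that the following hold when \eqref{localapprox} does.
\begin{enumerate}[\rm(i)]
\item $F_B$ is convex and $|F_B|\le M^c$ on the ball of radius $R$. There it can be evaluated to accuracy $\zeta\in(0,1)$ in $Cn_B\log^c(M/\zeta)$ operations.
\item From a feasible point of \eqref{reduced} that is optimal up to $\varepsilon/4$, one can compute in $\tO(N)$ operations a control $\gamma\in U_h$ with $J(\gamma)\le\min J+\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Convexity and the bound in (i) are clear. By the minimax theorem,
\[
G_B(u)=\max_{z\in Z_B}\Bigl\{(z,u)-\frac\delta2\|z\|^2+\min_{\gamma\in U_B}\Bigl[\sum_{T\in B}g_T(\gamma_T)-(z,\gamma)\Bigr]\Bigr\}.
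\]
The inner minimization splits into scalar problems, which are solved exactly. By \eqref{normal}, its solution $\gamma(z)$ is unique and $M^c$-Lipschitz in $z$. The outer function is $\delta$-strongly concave, and its maximizer has norm at most $M^c$. Its value and its gradient $u-\delta z-\Pi\gamma(z)$ cost $\tO(n_B)$ operations. Since $\dim Z_B=\tO(1)$, the ellipsoid method finds the maximizer to accuracy $M^{-c}\zeta$ with $C\log^c(M/\zeta)$ evaluations. This gives $G_B(u)$ to accuracy $\zeta$. It also gives an element $\gamma(z)\in U_B$ that attains the minimum defining $G_B(u)$ up to $\zeta$.

For (ii), let $\tilde J$ be $J$ with $\tilde p(\gamma)$ in place of $p(\gamma)$. By Lemma~\ref{lem:galerkin}, we can choose $\varepsilon_1$ so that $|J-\tilde J|\le\varepsilon/8$ on $U_h$. Choose $R\ge\|\tilde p(\gamma)\|+\|\gamma\|$ for all $\gamma\in U_h$. Then $(\tilde p(\gamma),\Pi\gamma)$ is feasible for \eqref{reduced}, and the optimal value is at most $\min J+\varepsilon/8$.

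Let $(p,u)$ be the given point. Compute the minimizers in the $G_B(u_B)$ with total error at most $\varepsilon/8$, and assemble them into $\gamma\in U_h$. Then
\[
\sum_Tj_T(p|_T)+\sum_Tg_T(\gamma_T)+\frac1{2\delta}\|\Pi\gamma-u\|^2\le\min J+\frac\varepsilon2 .
\]
The two sums and $\min J$ are bounded in modulus by a power of $M$ that does not depend on $\delta$. Hence
\[
\|p-\tilde p(\gamma)\|=\|\tilde A^{-1}(u-\Pi\gamma)\|\le M^c\delta^{1/2}.
\]
For a sufficiently small $\delta$ we obtain $\tilde J(\gamma)\le\min J+5\varepsilon/8$, and (ii) follows.
\end{proof}

\subsection{The Scale-Weighted Interior Point Method}

After adding constants, we have $0\le F_B\le H_0$ on the ball of radius $R$, with $1\le H_0\le M^c$. Let $k=\tO(1)$ bound the dimension of $x_B=(v_B,\xi_B)$, where $\xi_B\in\R$. With a large constant $C_0$, put $H=C_0kH_0$ and
\[
K_B=\{(v,\xi):|v|\le R,\ F_B(v)\le\xi\le H\}.
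\]
Problem \eqref{reduced} becomes
\begin{equation}\label{conic}
\min\ \bc\cdot x\qquad\text{subject to}\qquad\bA x=0,\qquad x_B\in K_B\quad\forall B,
\end{equation}
where $\bc\cdot x=\sum_B\xi_B$ and $\bA x=\tilde Ap-u$. The matrix $\bA$ has full row rank. The point $x^0$ with $x_B^0=(0,H/2)$ is feasible, and $K_B$ contains the ball of radius $2$ about $x_B^0$.

The weights are
\begin{equation}\label{weights}
w_B=(r_B/h)^s\ge1,\qquad W=\sum_Bw_B=\tO(h^{-s}).
\end{equation}
The bound on $W$ follows from Lemma~\ref{lem:whitney}(iv), since there are $O(\log M)$ block sizes. For a family of numbers $(y_B)$, put
\[
|y|_w^2=\sum_Bw_By_B^2,\qquad|y|_*^2=\sum_By_B^2/w_B .
\]
Let $\chi_0$ be a small absolute constant and $C_1$ a large one, and set
\[
\lambda=\frac{2\log(2W)}{\chi_0},\qquad\eta=\frac{\chi_0}{6\lambda},\qquad\alpha=\frac{\eta}{C_1\ell_*},\qquad\tau=\frac{\chi_0\alpha}{\sqrt{kW}} .
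\]
Here $\ell_*=\lceil c\log M\rceil$ is chosen so that the number of iterations is less than $2^{\ell_*}$.

Let $m_B$ and $\Sigma_B$ be the mean and covariance of (T2) for $K_B$. The algorithm keeps variables $x,\theta,t$ and estimates $\hat m_B,\hat\Sigma_B$, which should satisfy
\begin{equation}\label{accuracy}
\|\hat m_B-m_B(\theta_B)\|_{\theta_B}^*\le\eta,\qquad(1-\eta)\Sigma_B(\theta_B)\preceq\hat\Sigma_B\preceq(1+\eta)\Sigma_B(\theta_B).
\end{equation}
To \emph{refresh} $B$ means to compute new estimates that satisfy \eqref{accuracy} with $\eta/4$ in place of $\eta$.

We start from $x=x^0$, $t=1/(C_0kH)$ and $\theta_B=-t\bc_B/w_B$, and refresh all blocks. Iteration $i=1,2,\dots$ consists of the following steps.
\begin{enumerate}[\it1.]
\item Put $\hat e_B=x_B-\hat m_B$ and $\hat\chi_B=|\hat\Sigma_B^{-1/2}\hat e_B|$. Call $B$ \emph{active} if $\hat\chi_B\ge\chi_0$. For active blocks set
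\[
\hat\phi_B=e^{\lambda\hat\chi_B},\qquad\alpha_B=\frac{\alpha\hat\phi_B}{w_B|\hat\phi|_*},\qquad b_B=-\frac{\alpha_B}{\hat\chi_B}\hat e_B .
\]
For the other blocks these three quantities are zero.
\item With $D=\operatorname{diag}(\hat\Sigma_B/w_B)$, solve
\begin{equation}\label{newton}
\bA D\bA^\top y=-\bA b .
\end{equation}
Put $\vartheta_B=(\bA^\top y)_B/w_B$, $\Delta_B=\vartheta_B+\tau\theta_B$ and $\hat\rho_B=|\hat\Sigma_B^{1/2}\Delta_B|$.
\item Replace $x_B$ by $x_B+b_B+\hat\Sigma_B\vartheta_B$, $\theta_B$ by $\theta_B+\Delta_B$, and $t$ by $(1+\tau)t$.
\item Refresh $B$ if, for some $j\ge0$ with $2^j\mid i$, the sum of $\hat\rho_B$ over the last $2^j$ iterations exceeds $2\alpha$.
\end{enumerate}
We stop when $t\ge8kW/\varepsilon$. The number of iterations is
\begin{equation}\label{iterations}
I=O(\tau^{-1}\log M)=\tO(h^{-s/2}).
\end{equation}

\begin{lem}\label{lem:ipm}
Suppose that all refreshes are correct. Then the following hold.
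\begin{enumerate}[\rm(i)]
\item All iterates are feasible for \eqref{conic}, and $|\theta_B|\le M^c$. The last iterate is optimal up to $\varepsilon/4$.
\item If $2^j$ is the largest power of two dividing $i$, at most $2\cdot4^j$ blocks are refreshed in iteration $i$.
\item Block $B$ is refreshed at most $1+I/\sqrt{w_B}$ times.
\end{enumerate}
\end{lem}

\begin{proof}
The updates preserve the relations
\begin{equation}\label{linear}
\bA x=0,\qquad(w_B\theta_B)_B+t\bc\in\operatorname{range}\bA^\top .
\end{equation}
Put
\[
e_B=x_B-m_B(\theta_B),\qquad\chi_B=\|e_B\|_{\theta_B}^*,\qquad\phi_B=e^{\lambda\chi_B},\qquad\Phi=\sum_B\phi_B .
\]
We prove by induction that \eqref{accuracy} holds at the start of every iteration, together with
\begin{equation}\label{invariant}
\Phi\le2We^{2\lambda\chi_0}.
\end{equation}
Since $e^{\lambda\chi_0}=(2W)^2$, \eqref{invariant} implies $\chi_B\le3\chi_0$.

\smallskip\noindent\textbf{Initial point.}
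The initial density on $K_B$ is within total variation $O(1/(C_0k))$ of the uniform density on the cylinder $\{|v|\le R\}\times[0,H]$, whose mean is $x_B^0$. In coordinates where the latter density has identity covariance, the cylinder has diameter $O(\sqrt k)$. In these coordinates the two means and the two covariances therefore differ by $O(1/C_0)$. For large $C_0$ this gives $\chi_B\le\chi_0$. There are at most $W$ blocks, so \eqref{invariant} holds.

\smallskip\noindent\textbf{Length of a step.}
By \eqref{newton}, $\sum_Bw_B\vartheta_B\cdot(b_B+\hat\Sigma_B\vartheta_B)=0$. The Cauchy--Schwarz inequality yields
\[
\sum_Bw_B|\hat\Sigma_B^{1/2}\vartheta_B|^2\le\sum_Bw_B|\hat\Sigma_B^{-1/2}b_B|^2=\sum_Bw_B\alpha_B^2\le\alpha^2 .
\]
With \eqref{barrier}, \eqref{accuracy} and the choice of $\tau$, we obtain
\begin{equation}\label{step}
|\hat\rho|_w\le2\alpha,\qquad\rho_B:=\|\Delta_B\|_{\theta_B}\le2\hat\rho_B .
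\end{equation}

\smallskip\noindent\textbf{Accuracy of the estimates.}
Suppose that $B$ was last refreshed in iteration $i_0$, where $i_0=0$ stands for the start, and that iteration $i$ has been completed. The set $\{i_0+1,\dots,i\}$ is a disjoint union of at most $2\ell_*$ dyadic intervals. Each of them was tested at its right endpoint and caused no refresh. Hence the sum of $\rho_B$ over these iterations is at most $8\ell_*\alpha=8\eta/C_1$. By \eqref{selfconc}, the covariance has changed by a factor $1+O(\eta/C_1)$, and the mean by $O(\eta/C_1)$ in the local norm. Thus \eqref{accuracy} persists if $C_1$ is large.

\smallskip\noindent\textbf{The potential.}
We omit the index $B$ in the next formulas, and mark new values by $+$. By \eqref{selfconc},
\[
e^+=e+b+(\hat\Sigma-\Sigma)\vartheta-\tau\Sigma\theta+r,\qquad\|r\|_\theta^*\le2\rho^2 .
\]
From \eqref{accuracy} we get $|\hat\chi-\chi|\le2\eta$. For an active block, $\alpha_B\le\alpha\le\hat\chi$ and $\eta\le\chi_0/6$, so
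\[
\|e+b\|_\theta^*\le\Bigl(1-\frac{\alpha_B}{\hat\chi}\Bigr)\chi+\frac{\alpha_B}{\hat\chi}\eta\le\chi-\frac{\alpha_B}2 .
\]
The same bound holds trivially for the other blocks. Passing to the norm at $\theta^+$ costs a factor of at most $1+2\rho$. Consequently,
\[
\chi^+\le\chi-\frac{\alpha_B}2+\omega,\qquad\omega:=6\chi_0\rho+2\bigl(\eta\|\vartheta\|_\theta+\tau\sqrt k+2\rho^2\bigr).
\]
The bounds on the step give $|\omega|_w\le C_2\chi_0\alpha$, where $C_2$ is absolute and independent of $\chi_0$. All the numbers $\lambda\alpha_B$ and $\lambda\omega_B$ are small. Therefore
\begin{equation}\label{potential}
\Phi^+-\Phi\le-\frac\lambda4\sum_B\phi_B\alpha_B+2\lambda\sum_B\phi_B\omega_B
\le\lambda\alpha\Bigl(-\frac18|\hat\phi|_*+2C_2\chi_0|\phi|_*\Bigr),
\end{equation}
where we used $\frac12\le\hat\phi_B/\phi_B\le2$ for active blocks.

If all $\chi_B<2\chi_0$, then $\Phi\le We^{2\lambda\chi_0}$ and $\Phi^+\le2\Phi$, so \eqref{invariant} persists. Otherwise $|\phi|_*^2\ge e^{4\lambda\chi_0}/W$. The blocks that are not active have $\chi_B\le4\chi_0/3$. They contribute at most $We^{8\lambda\chi_0/3}\le\frac12|\phi|_*^2$ to $|\phi|_*^2$. Hence $|\phi|_*\le3|\hat\phi|_*$, and \eqref{potential} gives $\Phi^+\le\Phi$ for small $\chi_0$. This completes the induction.

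\smallskip\noindent\textbf{Proof of (i).}
Since $\chi_B<1$, \eqref{barrier} gives $x_B\in K_B$ and
\begin{equation}\label{localgap}
\theta_B\cdot(x_B'-x_B)\le k+\sqrt k\,\chi_B\le2k\qquad\forall\,x_B'\in K_B .
\end{equation}
For feasible $x'$, \eqref{linear} then shows that
\[
t\,\bc\cdot(x-x')=\sum_Bw_B\theta_B\cdot(x_B'-x_B)\le2kW .
\]
This proves the asserted optimality. If $\theta_B\neq0$, taking $x_B'=x_B^0+\theta_B/|\theta_B|$ in \eqref{localgap} gives $|\theta_B|\le2k+\theta_B\cdot(x_B-x_B^0)$, which is trivial for $\theta_B=0$. Summing and using \eqref{linear}, we find $\sum_Bw_B|\theta_B|\le W(2k+tH)\le M^c$.

\smallskip\noindent\textbf{Proof of (ii) and (iii).}
By \eqref{step}, the sum of $\hat\rho$ over $2^j$ iterations has $|\cdot|_w$-norm at most $2^j\cdot2\alpha$. Thus the blocks that trigger the test with exponent $j$ have total weight less than $4^j$. Summing over the exponents tested gives (ii). Also, $B$ can trigger the test only if $2^j>\sqrt{w_B}$, and this gives (iii).
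\end{proof}

\begin{lem}\label{lem:refresh}
If $|\theta_B|\le M^c$, then block $B$ can be refreshed in $\tO(n_B)$ operations, with failure probability at most any prescribed power of $M^{-1}$.
\end{lem}

\begin{proof}
The density is log-concave. In coordinates where it is isotropic, its tails therefore decay exponentially on the scale $\sqrt k$. Truncation and Hoeffding's inequality show that the empirical mean and covariance of $\tO(1)$ independent samples have the required accuracy and failure probability. It remains to generate a sample up to total variation $M^{-c}$.

By (T3), this takes at most $q=\tO(1)$ operations and membership queries. Since $F_B$ is available only approximately, we draw $\zeta$ uniformly from $[0,1]$, sample from the body $K_B+(0,\zeta)$, and translate the result back. This does not change the target law. The enclosing balls passed to the sampler are centered at $x_B^0$ and do not depend on $\zeta$. Once the internal randomness of the sampler is fixed, there are thus at most $2^q$ points $(v,\xi)$ that it can ever query, whatever the answers.

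We evaluate $F_B$ to accuracy $\zeta_0=2^{-q}M^{-c}$. An answer can be wrong only if $|F_B(v)-\xi+\zeta|\le\zeta_0$ for one of those points, which has probability at most $2^{q+1}\zeta_0$. By Lemma~\ref{lem:reduced}(i), each evaluation costs $\tO(n_B)$ operations.
\end{proof}

\subsection{The Linear Systems}

We solve \eqref{newton} by nested dissection and update the factorization after each refresh. Put
\[
S=h^{-s}+h^{2-2s}.
\]

\begin{lem}\label{lem:nd}
Let $D$ be block diagonal with positive definite blocks $D_B$. After $\tO(S\sqrt W)$ initial operations, a system with matrix $\bA D\bA^\top$ can be solved in $\tO(S)$ operations. Any $\mu$ of the $D_B$ can be replaced by other positive definite matrices in $\tO(S\sqrt\mu)$ operations.
\end{lem}

\begin{proof}
The rows of $\bA$ are grouped by blocks. We have $\bA D\bA^\top=\sum_B\bA_BD_B\bA_B^\top$, where $\bA_B$ consists of the columns belonging to $B$. The term of $B$ involves only the rows of its neighbors.

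\smallskip\noindent\textbf{The dissection tree.}
Start with the box $[0,1)^d$. A box $\fn$ that contains at least two anchors is cut perpendicularly to its longest side, of length $l$, within the middle third of that side. Boxes without anchors are discarded. All boxes have aspect ratio at most $3$. By Lemma~\ref{lem:whitney}(ii), a box that is cut satisfies $l\ge h/C$, lies within $Cl$ of $\Gamma$, and contains only anchors of blocks of size at most $Cl$. Hence the depth is $L=O(\log M)$. By (A1), at most $Cl^{-s}$ boxes with longest side in $[l,2l)$ are cut.

Let $\mathcal C_\fn$ be the set of blocks that have neighbors anchored in both children of $\fn$. A block of size $r$ belongs to $\mathcal C_\fn$ only for cut positions in an interval of length $Cr$. By Lemma~\ref{lem:whitney}(iii) and (iv), there are at most $C(l/r)^s$ such blocks, and $r\le Cl$. Averaging over the position shows that the best cut, which is found by sorting, satisfies
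\[
|\mathcal C_\fn|\le C\sum_{r}(l/r)^{s-1}\le CL(l/h)^{s-1},
\]
where $r$ runs over the block sizes up to $Cl$. Summing over dyadic $l$, we obtain
\begin{equation}\label{cuts}
\sum_\fn|\mathcal C_\fn|^2\le CL^2\sum_ll^{-s}(l/h)^{2s-2}=\tO(S).
\end{equation}

\smallskip\noindent\textbf{The fronts.}
Let $\mathcal R_\fn$ be the set of blocks that have neighbors anchored both inside and outside $\fn$. The front $\mathcal F_\fn$ of an inner node is the union of the sets $\mathcal R$ of its children. The front of a leaf consists of the neighbors of its block.

Every element of an inner front belongs to $\mathcal C_{\mathfrak a}$, where $\mathfrak a$ is $\fn$ or an ancestor of $\fn$. Moreover, each block belongs to at most $C$ fronts at each depth. As in \cite{GT}, the Cauchy--Schwarz inequality gives
\[
\sum_{\fn\text{ inner}}|\mathcal F_\fn|^2\le CL\sum_{\mathfrak a}\sum_\fn|\mathcal C_{\mathfrak a}\cap\mathcal F_\fn|^2\le CL^2\sum_{\mathfrak a}|\mathcal C_{\mathfrak a}|^2 .
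\]
There are at most $W$ leaves. If $f_\fn$ denotes the number of scalar rows in $\mathcal F_\fn$, then \eqref{cuts} yields
\begin{equation}\label{fronts}
\sum_\fn f_\fn^2=\tO(S).
\end{equation}

At a leaf, let $\mathsf H$ be the term of its block. At an inner node, let $\mathsf H$ be the sum of the Schur complements passed up by the children. Write $R$ for the rows of $\mathcal R_\fn$ and $E$ for the other rows of the front. All terms involving $E$ belong to the subtree of $\fn$, so $\mathsf H_{EE}$ is positive definite. We store $\mathsf H$, $\mathsf H_{EE}^{-1}$ and the Schur complement on $R$, and pass the latter up.

This is block Gaussian elimination. By \eqref{fronts}, a forward and a backward substitution cost $\tO(S)$. By (T4), the initial factorization costs $O(\sum_\fn f_\fn^{5/2})=\tO(S\sqrt W)$, since $f_\fn\le kW$.

\smallskip\noindent\textbf{Updates.}
We pass changes up the tree in the factored form $UV^\top$. At a changed leaf there are at most $k$ columns. At an inner node we concatenate the factors of the children. The steps below never increase the number $n$ of columns, so $n\le k\mu$.

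If $n\le f_\fn$, we update $\mathsf H_{EE}^{-1}$ by the Woodbury formula. The Schur complement changes by
\[
\bigl(U_R-\mathsf H_{RE}\mathsf H_{EE}^{-1}U_E\bigr)\bigl(I+V_E^\top\mathsf H_{EE}^{-1}U_E\bigr)^{-1}\bigl(V_R-\mathsf H_{RE}\mathsf H_{EE}^{-1}V_E\bigr)^\top .
\]
The middle matrix is invertible because the old and the new $\mathsf H_{EE}$ are. Splitting the matrices into $n\times n$ pieces and using (T4), we perform these operations at cost $O(f_\fn^2\sqrt n)$.

If $n>f_\fn$, we recompute the node at cost $O(f_\fn^{5/2})\le O(f_\fn^2\sqrt n)$, and pass up the change of the Schur complement with $V=I$. Summing by \eqref{fronts} completes the proof.
\end{proof}

\subsection{Complexity Estimate}

We can now state the main result.

\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold, and let $\varepsilon$ and $M$ be as in Section~\ref{sec:prelim}. There is a randomized algorithm that, with probability at least $1-\varepsilon$, returns $\gamma\in U_h$ with
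\[
J(\gamma)\le\min_{U_h}J+\varepsilon .
\]
Its expected number of real operations is at most
\begin{equation}\label{cost}
C\bigl(h^{-d}+h^{-3s/2}+h^{2-5s/2}\bigr)\log^cM ,
\end{equation}
where $c$ is absolute and $C$ depends only on the structural constants of Section~\ref{sec:prelim}, including $\Lambda$. In particular, the cost is $O(N\log^cM)$ if $s\le2d/3$. This includes $s=d-1$ for both $d=2$ and $d=3$.
\end{thm}

\begin{proof}
The normalization \eqref{normal}, the blocks, the spaces $Z_B$ and the matrix $\tilde A$ cost $\tO(N)$ expected operations. We run the interior point method and recover $\gamma$ by Lemma~\ref{lem:reduced}(ii). By Lemmas~\ref{lem:local} and \ref{lem:refresh} and a union bound, \eqref{localapprox} holds and all refreshes are correct with probability at least $1-M^{-1}\ge1-\varepsilon$. In that event Lemma~\ref{lem:ipm}(i) gives the accuracy. We stop the method if it breaks down or exceeds the operation count derived next.

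Steps 1--3 and the tests of Step~4 cost $\tO(S)$ per iteration. By Lemmas~\ref{lem:ipm}(ii) and \ref{lem:nd}, updating the factorization costs $\tO(2^jS)$ in an iteration whose index is divisible by $2^j$ but not by $2^{j+1}$. There are at most $I/2^j$ such iterations. By \eqref{weights} and \eqref{iterations}, the total cost of these steps and of the initial factorization is
\[
\tO(h^{-s/2}S)=\tO\bigl(h^{-3s/2}+h^{2-5s/2}\bigr).
\]

By Lemmas~\ref{lem:ipm}(iii) and \ref{lem:refresh}, the refreshes cost $\tO(N+I\sum_Bn_Bw_B^{-1/2})$. There are at most $Cr^{-s}$ blocks of size $r$. Therefore
\[
h^{-s/2}\sum_B\frac{n_B}{\sqrt{w_B}}\le Ch^{-s/2}\sum_rr^{-s}\Bigl(\frac rh\Bigr)^{d-s/2}
=Ch^{-3s/2}\sum_r\Bigl(\frac rh\Bigr)^{d-3s/2},
\]
where $r\in[h,1]$ runs over the $O(\log M)$ block sizes. The right-hand side is $\tO(h^{-d}+h^{-3s/2})$. This proves \eqref{cost}.
\end{proof}

\begin{remark}
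The weights \eqref{weights} are essential to this count. Take $d=3$ and $s=2$. With $w_B=1$, the bound in Lemma~\ref{lem:ipm}(iii) allows the largest cubes to be refreshed in every iteration, which gives $h^{-4}$. With $w_B=n_B$ there are $h^{-3/2}$ iterations of cost $h^{-2}$ each. The choice $w_B=(r_B/h)^2$ gives $h^{-3}$ for both contributions.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Example 1. Radon-measure tracking with box constraints}

Consider the discretization of \eqref{ocp}--\eqref{pde} in \cite{JL}. Any part of $\nu$ on the mesh skeleton is assigned to an adjacent cell. Let $(\bar p_h,\bar\gamma_h,\bar z_h)$ be the discrete optimal state, control and adjoint state. Thus $a_h(\bar z_h,v)=\int(\bar p_h-p_d)v\,d\nu$ for all $v\in V_h$.

\begin{cor}\label{cor1}
Suppose that {\rm(A1)} holds with $s\le2d/3$ and that {\rm(A2)} holds. Let $\beta>0$ and $\nu=\nu_\Gamma+\nu_0$, where $\nu_\Gamma$ is carried by $\Gamma$ and $0\le\nu_0\le w_0\,dx$. Let $M$ also bound $\beta^{\pm1}$, $w_0$, $\nu(\bar\Omega)$ and $\|p_d\|_{L^2(\nu)}$. Then, with probability at least $1-\varepsilon$, the triple $(\bar p_h,\bar\gamma_h,\bar z_h)$ can be computed to accuracy $\varepsilon$ in $L^2(\Omega)$ in
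\[
C\Bigl(1+\frac{w_0}{\beta\kappa_{\min}^2}\Bigr)^{1/2}N\log^cM
\]
expected operations. In particular, the cost is $O(N\log^cM)$ if $\nu$ is carried by $\Gamma$.
\end{cor}

\begin{proof}
Strong convexity gives $\frac\beta2\|\gamma-\bar\gamma_h\|^2\le J(\gamma)-\min J$ on $U_h$. The state and the adjoint state are $M^c$-Lipschitz functions of $\gamma$, and they are computed by Lemma~\ref{lem:darcy}. It therefore suffices to minimize $J$ to accuracy $M^{-c}$. If $\nu_0=0$, only cells meeting $\Gamma$ are observed. Then (A3) holds and Theorem~\ref{thm} applies.

In general, the function
\[
\gamma\mapsto\frac\beta2\|\gamma\|^2+\frac12\int|p(\gamma)-p_d|^2\,d\nu_0
\]
is $\beta$-strongly convex. Its gradient has Lipschitz constant at most $L_0=2\beta+Cw_0\kappa_{\min}^{-2}$ and is computed by two Darcy solves. The proximal problem for the rest of the objective, including the box constraints, has the form \eqref{problem} and satisfies Assumption~\ref{ass}.

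We use the accelerated proximal gradient method. Suppose that the gradient errors and the objective errors of the proximal steps are at most $\zeta\le1$. By \cite[Proposition~4]{SLB}, the objective error after $i$ steps is then at most
\[
M^c\bigl((1-\sqrt{\beta/L_0})^i+\zeta\bigr).
\]
Thus $O(\sqrt{L_0/\beta}\log M)$ applications of Theorem~\ref{thm} suffice, each with a tolerance that is a fixed power of $M^{-1}$.
\end{proof}

Since the output approximates the solution of the original discrete system, the error estimates and the local mass balance of \cite{JL} carry over up to the tolerance, under the hypotheses made there.

\subsection{Example 2. Simultaneous control and state constraints}

Let bounds $\psi^-\le p\le\psi^+$ be imposed at the vertices of some cells, and count these cells as observed. For our elements, constant bounds at the vertices of a cell hold throughout that cell.

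\begin{cor}\label{cor2}
Let Assumption~\ref{ass} hold with $s\le2d/3$, and let $M$ also bound the finite values of $|\psi^\pm|$. Suppose that the constrained problem is feasible, with optimal value $J^*$. In $O(N\log^cM)$ expected operations, and with probability at least $1-\varepsilon$, one can compute $\gamma\in U_h$ such that $J(\gamma)\le J^*+\varepsilon$ and $p(\gamma)$ violates each state bound by at most $\varepsilon$. Neither a regularization nor a strictly feasible point is required.
\end{cor}

\begin{proof}
Add to $j_T$ the sum of the squared violations at its constrained vertices, multiplied by $\delta_0^{-1}$. Theorem~\ref{thm} returns a control whose penalized objective is at most $J^*+\varepsilon$. Hence $J(\gamma)\le J^*+\varepsilon$. Since $|J|\le M^c$ on $U_h$, with $c$ independent of $\delta_0$, each squared violation is at most $\delta_0(2M^c+1)$. It remains to choose $\delta_0$ as a suitable power of $M^{-1}$.
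\end{proof}

Given (A1) and (A2), two configurations always satisfy (A3). In the first, the control acts anywhere in $\Omega$, and the pressure is tracked and constrained along $\Gamma$. In the second, the control acts only in the cells meeting $\Gamma$, for instance along wells. The pressure may then be constrained throughout $\Omega$ and tracked with respect to an arbitrary finite Radon measure.

\section{Conclusions}\label{sec:concl}

On quasi-uniform meshes in two and three dimensions, a convex Darcy control problem can be solved in nearly linear time when control and observation meet only along points, curves or surfaces. The permeability needs no regularity. It must have bounded contrast between these sets, and its jumps across them enter only logarithmically. The proof reduces the problem to Whitney blocks and weights each block according to its size.

This is a complexity theorem in exact arithmetic. The powers of the logarithm are large, the three-dimensional bound uses fast matrix multiplication, and we make no claim about practical performance. The constant also depends on the contrast bound $\Lambda$. For a rough permeability and an observed subdomain that is also controlled, we have not removed the dependence on $\beta$ in Corollary~\ref{cor1}.

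\end{document}
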